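# Slicing Computes the Wasserstein Distance up to an Additive Constant in Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced-Wasserstein distances are used as cheap substitutes for the Wasserstein distance $W_1$, but known comparisons between the two deteriorate with the dimension and with the size of the supports. We show that negative curvature removes this loss. On every Cartan-Hadamard manifold with pinched negative curvature, the geodesic projections can be reparametrized so that the sliced discrepancy equals $W_1$ up to an additive constant, for all probability measures with a first moment. Among Cartan-Hadamard manifolds with curvature bounded below, a slicing with this property exists if and only if the manifold is Gromov hyperbolic. On the hyperbolic space $\mathbb H^d$, the construction is explicit and invariant under isometries, and its worst-case error is $\log d+O(1)$. It also satisfies a Hölder comparison with $W_1$ that requires no bound on supports or moments.

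## 1 Introduction

Data with a hierarchical structure are often represented in hyperbolic spaces (Nickel and Kiela, 2017). Depth in the hierarchy becomes distance to the origin, so such data occupy large regions of the space. The Wasserstein distance compares their distributions in a way that reflects this geometry, but it is expensive to compute.

The Sliced-Wasserstein distance (Rabin et al., 2012) replaces one transport problem by an average of one-dimensional problems. Bonet et al. (2023, 2024) extended it to Cartan-Hadamard manifolds by projecting on the geodesics through an origin. They proved that their discrepancies are bounded by the Wasserstein distance. They obtained a reverse inequality for flat metrics and measures on a fixed ball.

This leaves open how much of the Wasserstein distance survives slicing on a curved space. The Euclidean case is discouraging. On a ball of radius $R$ one has $W_1\le C_dR^{1-1/d}\,\mathrm{SW}_1^{1/d}$, and the exponent is optimal (Carlier et al., 2025). Already on the plane, no choice of projections approximates $W_1$ within a constant factor (Naor and Schechtman, 2007). We prove that in negative curvature, only a bounded amount is lost.

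**Contributions.** After the background of Section 2, we characterize in Section 3 the manifolds on which slicing recovers $W_1$ up to an additive constant (Theorem 2). In Section 4, we give an explicit construction on hyperbolic spaces and determine its error up to a universal constant (Theorem 5). In Section 5, we compare it with $W_1$ at small scales (Theorem 6) and give a kernel and an estimator. All proofs are in the appendices.

## 2 Background

### 2.1 Cartan-Hadamard Manifolds

**Definition.** Throughout, $\mathcal M$ is a complete simply connected Riemannian manifold of dimension $d\ge2$ and non-positive sectional curvature. We fix an origin $o$ and write $|x|=d(o,x)$. Let $\lambda_o$ be the uniform probability on the unit sphere $S_o\subset T_o\mathcal M$, and let $\gamma_v(t)=\exp_o(tv)$. In polar coordinates, $\mathrm{dVol}=\mathcal J(t,v)\,\mathrm dt\,\mathrm d\lambda_o(v)$, where $\mathcal J$ is increasing in $t>0$.

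**Geodesic Projections.** For $v\in S_o$, the coordinate $P^v(x)$ is the minimizer of the strictly convex function $t\mapsto d(\gamma_v(t),x)^2$.

**Gromov Hyperbolicity.** Put
$$(x|y)_z=\tfrac12\big(d(z,x)+d(z,y)-d(x,y)\big),\qquad (x|y)=(x|y)_o .$$
The manifold is $\delta$-hyperbolic if, for all $x,y,z$ and all $s\le(x|y)_z$, the points of $[z,x]$ and $[z,y]$ at distance $s$ from $z$ are at most $\delta$ apart. It is Gromov hyperbolic if this holds for some $\delta$. In that case,
$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta. \tag{1}$$
A negative upper bound on the curvature implies Gromov hyperbolicity (Bridson and Haefliger, 1999, III.H).

### 2.2 Optimal Transport

**Wasserstein Distance.** Let $\mathcal P_1(\mathcal M)$ be the set of probability measures with a finite first moment. The distance $W_1(\mu,\nu)$ is the minimum of $\int d(x,y)\,\mathrm d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By duality, it is also the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $f$. Any two pairs $(x,y),(x',y')$ in the support of an optimal coupling satisfy
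$$d(x,y)+d(x',y')\le d(x,y')+d(x',y). \tag{2}$$
We refer to Villani (2009, Chapter 5) for these facts.

**Sliced Discrepancies.** For a jointly Borel family $Q=(Q^v)_{v\in S_o}$ of maps $\mathcal M\to\mathbb R$, set
$$\mathrm{SW}_Q(\mu,\nu)=\int_{S_o}W_1(Q^v_\#\mu,Q^v_\#\nu)\,\mathrm d\lambda_o(v)=\int_{S_o}\int_{\mathbb R}\big|(\mu-\nu)\{Q^v>t\}\big|\,\mathrm dt\,\mathrm d\lambda_o(v). \tag{3}$$
The choice $Q^v=P^v$ gives the discrepancy $\mathrm{GCHSW}_1$ of Bonet et al. (2024). Busemann functions give their $\mathrm{HCHSW}_1$.

## 3 Faithful Slicing on Cartan-Hadamard Manifolds

The results of this section are proved in Appendix B.

### 3.1 Reparametrized Projections

Neither of these two discrepancies follows $W_1$ at large scales. In $\mathbb H^d$, take the Dirac masses at two opposite points at distance $R$ from $o$. Then $W_1=2R$, whereas
$$\mathrm{GCHSW}_1=\mathrm{HCHSW}_1=2\int_{S_o}\operatorname{arctanh}(|v_1|\tanh R)\,\mathrm d\lambda_o(v)$$
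stays bounded as $R\to\infty$. Few geodesics through $o$ pass close to a distant point. To compensate, we stretch the distant parts of each geodesic, replacing $P^v$ by $\phi_v\circ P^v$ with $\phi_v$ increasing. This does not change the order of the projected points.

**Definition 1.** A family $Q$ is *faithful* if there is $C<\infty$ such that
$$|W_1(\mu,\nu)-\mathrm{SW}_Q(\mu,\nu)|\le C\qquad\text{for all }\mu,\nu\in\mathcal P_1(\mathcal M).$$

### 3.2 Characterization

**Theorem 2.** *Let $\mathcal M$ be a Cartan-Hadamard manifold with sectional curvature bounded below. The following are equivalent.*

*(a) $\mathcal M$ is Gromov hyperbolic.*

*(b) $\mathcal M$ admits a faithful family of projections.*

*(c) There are a map $\Phi$ from $\mathcal P_1(\mathcal M)$ to an $L^1$ space and a constant $C\ge1$ such that, for all $\mu,\nu$,*
$$C^{-1}W_1(\mu,\nu)-C\le\|\Phi(\mu)-\Phi(\nu)\|_1\le C\,W_1(\mu,\nu)+C.$$

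*If the curvature also has a negative upper bound, there are increasing homeomorphisms $\phi_v$ of $\mathbb R$ such that $(\phi_v\circ P^v)_v$ is faithful.*

In particular, the non-positively curved symmetric spaces that admit a faithful slicing are exactly those of rank one. The space of Symmetric Positive Definite matrices of size at least two contains flat planes, so it admits none.

The proof rests on the following observation. The quantity $\mu(H)-\nu(H)$ is the net flow of an optimal coupling out of a half-space $H$. Slicing therefore loses only the flow that crosses $\partial H$ in both directions. In negative curvature, two long trips in opposite directions would run alongside each other, which contradicts optimality. As a result, only a bounded part of each trip has to be discarded.

Bonet et al. (2024) conjecture that $\mathrm{GCHSW}_p(\mu,\nu)=0$ implies $\mu=\nu$. We do not settle this. In pinched negative curvature, Theorem 2 gives its large-scale form: $\mathrm{GCHSW}_p(\mu,\nu)=0$ implies $W_1(\mu,\nu)\le C$.

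### 3.3 Related Works

**Euclidean Comparisons.** Bonnotte (2013) proved a Hölder bound for $W_p$ in terms of $\mathrm{SW}_p$ on a ball. The best exponents are studied by Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026). Nonlinear projections were introduced by Kolouri et al. (2019).

**Trees.** On a tree, $W_1$ is exactly an integral of net flows (Evans and Matsen, 2012). This underlies approximations by random trees (Charikar, 2002; Le et al., 2019). Krauthgamer and Lee (2006) exploit the tree-like structure of negatively curved spaces in algorithms. Gartland (2025) embeds hyperbolic groups stochastically into trees and deduces that their Lipschitz free spaces are isomorphic to $\ell^1$. The implication (a)$\Rightarrow$(c) is thus known in substance. Our contribution is the additive estimate for slicing, and in particular for geodesic projections.

**Crofton's Formula.** The invariant measure on hyperplanes used below is classical (Santaló, 1976; Robertson, 1998). Lyons (2014) uses the $L^2$ norm of $H\mapsto\mu(H)-\nu(H)$ for this measure, which gives the energy distance. We use its $L^1$ norm.

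## 4 The Example of Hyperbolic Spaces

Let $\mathbb H^d$ have curvature $-1$. In the Lorentz model, $P^v(x)=\operatorname{arctanh}(\langle x_{1:d},v\rangle/x_0)$. The results of this section are proved in Appendix C.

**Definition 3** (Crofton Sliced-Wasserstein). Let $\kappa_d^{-1}=\int|v_1|\,\mathrm d\lambda_o(v)$ and $\phi(t)=\kappa_d\int_0^t\cosh^{d-1}(s)\,\mathrm ds$. For $\mu,\nu\in\mathcal P_1(\mathbb H^d)$, define
$$\mathrm{CSW}(\mu,\nu)=\int_{S_o}W_1\big((\phi\circ P^v)_\#\mu,(\phi\circ P^v)_\#\nu\big)\,\mathrm d\lambda_o(v).$$

**Proposition 4.** *$\mathrm{CSW}$ is invariant under isometries, and so does not depend on $o$. It satisfies $\mathrm{CSW}(\delta_x,\delta_y)=d(x,y)$ and $\mathrm{CSW}\le W_1$.*

**Theorem 5.** *For all $d\ge2$ and all $\mu,\nu\in\mathcal P_1(\mathbb H^d)$,*
$$\mathrm{CSW}(\mu,\nu)\le W_1(\mu,\nu)\le\mathrm{CSW}(\mu,\nu)+\log d+16.$$
*For every $d\ge2$, there are finitely supported measures with $W_1-\mathrm{CSW}\ge\log d-12$.*

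By scaling, the error in curvature $K<0$ is at most $(\log d+16)/\sqrt{-K}$. It depends neither on the number of points nor on their distance to the origin.

The order $p=1$ cannot be changed. For $1<p<\infty$, any sliced discrepancy of order $p$ embeds isometrically in $L^p$ through quantile functions. The space $\mathbb H^d$ contains a quasi-isometric copy of the infinite binary tree, and this tree does not embed quasi-isometrically in $L^p$ (Bourgain, 1986). So no such discrepancy approximates $W_p$ up to an additive constant, even between Dirac masses.

## 5 Properties

The results of this section are proved in Appendix D.

### 5.1 Topology

**Link with the Wasserstein Distance.** Theorem 5 is informative when $W_1$ is large. The next result covers the remaining scales. We write $\|\cdot\|_{\mathrm{TV}}$ for the total variation norm.

**Theorem 6.** *There is a constant $C_d$ such that, for all $\mu,\nu\in\mathcal P_1(\mathbb H^d)$ and all $\Lambda\ge1$,*
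$$W_1(\mu,\nu)\le C_d\big(\Lambda^{6d-1}\,\mathrm{CSW}(\mu,\nu)+\Lambda^{-1}\|\mu-\nu\|_{\mathrm{TV}}\big). \tag{4}$$
*Consequently:*

1. *$W_1\le3C_d\,\mathrm{CSW}^{1/(6d)}$ whenever $\mathrm{CSW}\le1$.*
2. *For measures supported on a common $r$-separated set, $W_1\le C_{d,r}\,\mathrm{CSW}$.*

Hence $\mathrm{CSW}$ is a distance, uniformly equivalent to $W_1$ on all of $\mathcal P_1(\mathbb H^d)$, and in particular complete. Both numbered statements fail for $\mathrm{SW}_1$ on $\mathbb R^2$.

**Kernel.** By (3), $\mathrm{CSW}$ is an $L^1$ distance, so $\exp(-\beta\,\mathrm{CSW})$ is positive definite for every $\beta>0$. This kernel is invariant under isometries. By Theorem 5, it lies within a factor $(e^{16}d)^\beta$ of $\exp(-\beta W_1)$.

### 5.2 Computation

Uniform directions are inefficient for distant points, so we draw the slices from the data.

**Proposition 7.** *Draw $(x,y)\sim\mu\otimes\nu$ and a uniform point $z$ of $[x,y]$. Draw a unit vector $e\in T_z\mathbb H^d$ with density proportional to $|\langle e,u\rangle|$, where $u$ is the direction of the segment. Let $H$ be the half-space through $z$ with normal $e$, and set*
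$$Z=d(x,y)\,\frac{|\mu(H)-\nu(H)|}{\mu(H)\nu(H^c)+\mu(H^c)\nu(H)},$$
*with $Z=0$ if $x=y$. Then $\mathbb E[Z]=\mathrm{CSW}(\mu,\nu)$ and $0\le Z\le d(x,y)$.*

For measures with $N$ atoms, one sample costs $O(Nd)$ arithmetic operations. If the data have diameter $D\ge1$, averaging $O(D^2)$ samples estimates $W_1$ within $\log d+17$ with probability at least $0.99$.

## 6 Future Works and Discussions

The exponent $1/(6d)$ in Theorem 6 has the right order in $d$, but we have not determined its best value. It cannot exceed $1/d$: on a fixed hyperbolic ball, the Klein model makes $\mathrm{CSW}$ and $W_1$ comparable to their Euclidean counterparts. We also leave open the statistical behavior of $\mathrm{CSW}$. Since it stays close to $W_1$, it must share the slow empirical convergence of $W_1$ on widely spread measures.

## Appendix A. Useful Lemmas

Given a family $Q$ and a point $p=\gamma_v(t)$ with $t>0$, put
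$$H_p=\{Q^v>t\},\qquad T(x)=\{p:\ x\in H_p\}.$$
Let $x_s$ be the point of $[o,x]$ at distance $s$ from $o$, and let $A_n=\{p:\ n\le|p|<n+1\}$ for $n\in\mathbb N$.

Call $Q$ *admissible* if there are $c\ge2$ and $\varepsilon\in(0,\frac12]$ with the following properties.

- **(A1)** If $p\in T(x)$, then $(x|p)\ge|p|-c$.
- **(A2)** If $c\le s\le|x|-c$, then $T(x)$ contains the open ball $B(x_s,\varepsilon)$.
- **(A3)** For every $v$ and every $0<r\le(x|y)$, the set of $t\in(0,r)$ with $\gamma_v(t)\in T(x)\triangle T(y)$ has length at most $c\,e^{-\varepsilon((x|y)-r)}$.

**Lemma 8.** *If the curvature lies in $[-b^2,-1]$, then $(P^v)_v$ is admissible.*

*Proof.* By the first variation formula and convexity, $p\in T(x)$ exactly when the angle at $p$ between $o$ and $x$ is obtuse.

(A1). Let $s=(o|x)_p$. The points of $[p,o]$ and $[p,x]$ at distance $s$ from $p$ are at most $\delta$ apart. They are at least $\sqrt2s$ apart, since $\exp_p$ does not decrease distances. Hence $(x|p)=|p|-s\ge|p|-\delta$.

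(A2). For $p\in B(x_s,\varepsilon)$, put $a_1=|p|$ and $a_2=d(p,x)$. Then $a_1,a_2\ge1$ and $|x|\ge a_1+a_2-2\varepsilon$. Therefore
$$\cosh(b|x|)\ge e^{-2b\varepsilon}(1+\tanh^2b)\cosh(ba_1)\cosh(ba_2).$$
If the angle at $p$ were at most $\pi/2$, Toponogov's hinge comparison would give $\cosh(b|x|)\le\cosh(ba_1)\cosh(ba_2)$. This is impossible once $\varepsilon$ is small in terms of $b$.

(A3). We use the standard estimate $\|\nabla P^v(z)\|\le1/\cosh d(z,\gamma_v)$. It holds because a Jacobi field $J$ along a perpendicular to $\gamma_v$, normal to that perpendicular and with $\langle J(0),J'(0)\rangle=0$, satisfies $\|J(s)\|\ge\|J(0)\|\cosh s$.

Let $g=(x|y)$. Parametrize $[x,y]$ by arc length as $z(s)$, with $z(0)$ at distance $|x|-g$ from $x$. The triangle inequality gives $|z(s)|\ge g+|s|$. Whenever $P^v(z(s))\in(0,r)$, we have $d(z(s),\gamma_v)\ge g+|s|-r$, and so
$$\Big|\frac{\mathrm d}{\mathrm ds}P^v(z(s))\Big|\le2e^{r-g-|s|}.$$
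The values in $(0,r)$ taken by $P^v$ on $[x,y]$ thus form a set of length at most $4e^{r-g}$. This set contains the one in (A3). ∎

**Lemma 9.** *If $\mathcal M$ is $\delta$-hyperbolic, it has an admissible family.*

*Proof.* We use the chain construction of Frink (1937). Choose $\varepsilon\le\frac12$ with $e^{2\varepsilon\delta}\le2$, and let $q(x,y)=e^{-\varepsilon(x|y)}$. We claim that every chain $z_0,\dots,z_k$ with $k\ge1$ satisfies
$$q(z_0,z_k)\le2S,\qquad S=\sum_iq(z_{i-1},z_i).$$
Choose a link such that the sums before and after it are both at most $S/2$. By induction, $q\le S$ between the endpoints of each of the at most three resulting pieces. Applying (1) at most twice proves the claim.

The infimum $\varrho(x,y)$ of $S$ over chains from $x$ to $y$ therefore satisfies $q/2\le\varrho\le q$, and it obeys the triangle inequality. Set
$$\varrho_v(x)=\inf_{s\ge0}\varrho(x,\gamma_v(s)),\qquad Q^v=1-\varepsilon^{-1}\log\varrho_v .$$
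The function $\varrho_v(x)$ is positive and upper semicontinuous in $(v,x)$, so $Q$ is Borel.

If $Q^v(x)>t$, then some $s$ satisfies $s\ge(x|\gamma_v(s))>t-1-\varepsilon^{-1}\log2$. Since $(\gamma_v(s)|\gamma_v(t))=\min(s,t)$, inequality (1) gives (A1).

If $p=\gamma_v(t)$ is within $\frac12$ of $[o,x]$, then $(x|p)\ge t-\frac12$, so $Q^v(x)>t$. This gives (A2).

Finally, $|\varrho_v(x)-\varrho_v(y)|\le e^{-\varepsilon(x|y)}$. On $(0,r)$, the derivative of $t\mapsto e^{-\varepsilon(t-1)}$ has absolute value at least $\varepsilon e^{-\varepsilon r}$. This gives (A3). ∎

In the next two lemmas, $\mathcal M$ is $\delta$-hyperbolic with curvature bounded below, and $Q$ is admissible. Constants do not depend on the points or on $n$.

**Lemma 10.** *There are constants $0<V_0\le V$, and $C_L$ for each $L\ge0$, such that:*

1. *$\mathrm{Vol}(T(x)\cap A_n)\le V$, and this set is empty if $n>|x|+c$;*
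2. *$\mathrm{Vol}(T(x)\cap A_n)\ge V_0$ if $c\le n\le|x|-c-1$;*
3. *$\mathrm{Vol}\{p\in T(x)\triangle T(y):\ |p|\le(x|y)+L\}\le C_L$.*

*Proof.* By Bishop's inequality, balls of radius $c+\delta+3$ have volume at most some $V$. If $p\in T(x)\cap A_n$, then (A1) gives $s:=(n-c)_+\le(x|p)\le|x|$. Hyperbolicity then gives $d(p,x_s)\le c+1+\delta$. This proves 1.

For 2, the set contains $B(x_{n+1/2},\varepsilon)$ by (A2). The volume of this ball is at least that of a Euclidean ball of the same radius.

For 3, let $g=(x|y)$ and first suppose that $n+1\le g$. Let $E$ be the set of directions whose ray meets $(T(x)\triangle T(y))\cap A_n$ in positive length. The points $\gamma_v(t)$ with $v\in E$ and $n+1\le t\le n+2$ lie in two balls of radius $c+\delta+3$. Since $\mathcal J$ is increasing, $\int_E\mathcal J(n+1,v)\,\mathrm d\lambda_o\le2V$. By (A3),
$$\mathrm{Vol}\big((T(x)\triangle T(y))\cap A_n\big)\le2Vc\,e^{-\varepsilon(g-n-1)}.$$
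The sum of these bounds is uniformly bounded. At most $L+2$ other shells are involved, and each contributes at most $2V$. ∎

**Lemma 11** (Approximate Crofton formula). *There is a Borel function $w:\mathcal M\to[1/V,1/V_0]$ such that the measure $m=w\,\mathrm{Vol}$ satisfies*
$$m(T(x)\triangle T(y))=d(x,y)+O(1).$$

*Proof.* We define $w$ one shell at a time, so as to correct the error accumulated so far. Suppose $w$ is defined on $B(o,n)$, and put
$$e_n(x)=m\big(T(x)\cap B(o,n)\big)-n.$$
For $p\in A_n$, set $w(p)=1/V_0$ if $e_n(p)<0$, and $w(p)=1/V$ otherwise.

Fix $x$. If $p\in T(x)\cap A_n$, then $n\le(x|p)+c$. Lemma 10(3) gives $|e_n(x)-e_n(p)|\le D:=C_c/V_0$. By Lemma 10(1) and (2), we have the following.

- In all cases, $-1\le e_{n+1}(x)-e_n(x)\le V/V_0$.
- If $e_n(x)>D$, then $w=1/V$ on $T(x)\cap A_n$, so $e_{n+1}(x)\le e_n(x)$.
- If $e_n(x)<-D$ and $c\le n\le|x|-c-1$, then $w=1/V_0$ on $T(x)\cap A_n$, so $e_{n+1}(x)\ge e_n(x)$.

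Since $e_0=0$, it follows that $e_n(x)=O(1)$ for $0\le n\le|x|+c+1$. Hence
$$m\{p\in T(x):\ |p|>r\}=|x|-r+O(1)\qquad(0\le r\le|x|). \tag{5}$$

Let $g=(x|y)$. By (A1) and (1), every $p\in T(x)\cap T(y)$ has $|p|\le g+c+\delta$. The part of this intersection beyond radius $g$ therefore has bounded measure. So does the part of $T(x)\triangle T(y)$ within radius $g$, by Lemma 10(3). Applying (5) to $x$ and $y$ with $r=g$ gives
$$m(T(x)\triangle T(y))=|x|+|y|-2g+O(1)=d(x,y)+O(1).\qquad∎$$

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 2: (a)$\Rightarrow$(b) and the Last Assertion

Take an admissible family $Q$ from Lemma 9. In pinched negative curvature, rescale the metric and take $Q=P$, using Lemma 8. Let $m$ be given by Lemma 11, and put
$$S(\mu,\nu)=\int_{\mathcal M}|\mu(H_p)-\nu(H_p)|\,\mathrm dm(p).$$
By (3) and a change of variables, $S$ is the sliced discrepancy of $(\phi_v\circ Q^v)_v$, where
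$$\phi_v(t)=\int_0^{t_+}w(\gamma_v(s))\,\mathcal J(s,v)\,\mathrm ds.$$
When $Q=P$, we have $P^{-v}=-P^v$, so $\phi_v(t)$ can be replaced by $\frac12(\phi_v(t)-\phi_{-v}(-t))$. This is an increasing homeomorphism of $\mathbb R$. It remains to prove that $S=W_1+O(1)$.

Let $\pi$ be an optimal coupling, with support $\Gamma$. Set $L=c+3\delta$. Call $(x,y)\in\Gamma$ *long at $p$* if $(x|y)<|p|-L$.

We claim that there are no two pairs $(x,y),(x',y')$, both long at $p$, with $x\in H_p$ and $y'\in H_p$. Suppose there are, and write $g=(x|y)$ and $g'=(x'|y')$. By (A1) and (1),
$$(x|y')\ge|p|-c-\delta>\max(g,g')+2\delta.$$
Applying (1) along $x',y',x,y$ gives $(x'|y)\ge\min(g,g')-2\delta$. Thus $(x|y')+(x'|y)>g+g'$. Since $d(x,y)=|x|+|y|-2(x|y)$, this contradicts (2).

Let $f_+(p)=\pi(H_p\times H_p^c)$ and $f_-(p)=\pi(H_p^c\times H_p)$. Then
$$|\mu(H_p)-\nu(H_p)|=f_+(p)+f_-(p)-2\min\{f_+(p),f_-(p)\}.$$
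By Fubini's theorem and Lemma 11,
$$\int(f_++f_-)\,\mathrm dm=\int m(T(x)\triangle T(y))\,\mathrm d\pi=W_1(\mu,\nu)+O(1).$$
By the claim, one of the two flows contains no long pair. Therefore
$$\min\{f_+(p),f_-(p)\}\le\pi\big\{(x,y):\ p\in T(x)\triangle T(y),\ |p|\le(x|y)+L\big\}.$$
By Fubini's theorem and Lemma 10(3), the integral of the right side against $m$ is at most $C_L/V_0$. ∎

### B.2 Proof of Theorem 2: (b)$\Rightarrow$(c)$\Rightarrow$(a)

For the first implication, take $\Phi(\mu)(v,t)=(\mu-\delta_o)\{Q^v>t\}$ and use (3).

For the second, we use three published results.

- A geodesic space whose asymptotic cones are all real trees is Gromov hyperbolic (Gromov, 1993).
- A complete CAT(0) space containing a compact set of topological dimension at least two contains a copy of a planar disc with bi-Lipschitz distortion at most 2 (Kleiner, 1999, Theorem A).
- Any embedding of $(\mathcal P(\{1,\dots,k\}^2),W_1)$ in $L^1$ has distortion at least a constant times $\sqrt{\log k}$ (Naor and Schechtman, 2007).

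Suppose that $\mathcal M$ is not Gromov hyperbolic. Then some asymptotic cone is a complete CAT(0) space containing an embedded circle. Joining the circle to a point by geodesics gives a compact set in which the circle is contractible. This set has dimension at least two, because a compact metric space of dimension one retracts onto each circle it contains.

The cone therefore contains a bi-Lipschitz disc. Hence, for every $k$, there are arbitrarily large $R$ and maps $\iota:\{1,\dots,k\}^2\to\mathcal M$ with
$$R\|i-j\|\le d(\iota(i),\iota(j))\le3R\|i-j\|.$$
The map $\iota_\#$ satisfies the same bounds for $W_1$.

Assume (c), and fix a finite set of probability measures on the grid. For large $R$, the additive constants in (c) are negligible on this set, so $\Phi\circ\iota_\#$ embeds it in $L^1$ with distortion at most $4C^2$. Ultraproducts of $L^1$ spaces are $L^1$ spaces, so the whole of $\mathcal P(\{1,\dots,k\}^2)$ embeds with this distortion. This is impossible for large $k$. ∎

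## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 4

We have $\{P^v>t\}=\{x:\ \langle x,e\rangle_{\mathbb L}>0\}$, where $e=(\sinh t,v\cosh t)$. The measure
$$\mathrm dm=\kappa_d\cosh^{d-1}(t)\,\mathrm dt\,\mathrm d\lambda_o(v)$$
is a multiple of the Lorentz-invariant volume on $\{\langle e,e\rangle_{\mathbb L}=1\}$. By (3),
$$\mathrm{CSW}(\mu,\nu)=\int|\mu(H)-\nu(H)|\,\mathrm dm(H), \tag{6}$$
which proves invariance.

The $m$-measure of the half-spaces separating $x$ and $y$ depends only on $d(x,y)$ and is additive along geodesics. It is therefore proportional to $d(x,y)$. Taking $x=o$ and $y\to o$ shows that the factor is $\kappa_d\int|v_1|\,\mathrm d\lambda_o=1$. Thus
$$\int|1_H(x)-1_H(y)|\,\mathrm dm(H)=d(x,y). \tag{7}$$
Integrating (7) against a coupling gives $\mathrm{CSW}\le W_1$. ∎

### C.2 Proof of Theorem 5

**The upper half-space model.** Let $n=d-1$ and write $x=(\bar x,h_x)\in\mathbb R^n\times(0,\infty)$. Almost every hyperplane bounds a half-ball
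$$H_{b,a}=\{x:\ \|\bar x-b\|^2+h_x^2<a^2\}.$$
Formulas (6) and (7) do not depend on which side of a hyperplane is chosen, so we regard $m$ as a measure on half-balls. Invariance under translations and dilations determines it up to a factor:
$$\mathrm dm=\frac{\mathrm db}{\omega_na^n}\,\frac{\mathrm da}{a},$$
where $\omega_n$ is the volume of the unit ball of $\mathbb R^n$. To check the factor, note that $x\in H_{b,a}$ if and only if $b\in B(\bar x,r_x)$, where $r_x=(a^2-h_x^2)_+^{1/2}$. For two points on a vertical line with $h_x<h_y$, Frullani's integral gives
$$\int_0^\infty\big((r_x/a)^n-(r_y/a)^n\big)\frac{\mathrm da}a=\log\frac{h_y}{h_x},$$
in agreement with (7).

Let $y^*=(\bar y,-h_y)$ and $\rho(x,y)=\frac12(\|x-y\|+\|x-y^*\|)$. The hyperbolic distance is
$$d(x,y)=2\log\rho(x,y)-\log h_x-\log h_y. \tag{8}$$
The function $\rho$ obeys the triangle inequality, and
$$\max\{\|\bar x-\bar y\|,h_x,h_y\}\le\rho(x,y)\le\|x-y^*\|.$$

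Fix $x,y$, write $\rho=\rho(x,y)$, and let $q(a)$ be the volume of $B(\bar x,r_x)\triangle B(\bar y,r_y)$ divided by $\omega_na^n$. Suppose that $u=\sqrt d\,\rho/a\le1$. Comparing both balls with the concentric balls of radius $a$ gives
$$q(a)\le\frac{2n\rho^2}{a^2}+\frac{2\omega_{n-1}}{\omega_n}\frac\rho a\le2u^2+u,$$
since $\omega_{n-1}/\omega_n\le\sqrt{d/(2\pi)}$. Hence
$$\int_{\sqrt d\rho}^\infty q(a)\,\frac{\mathrm da}a\le2. \tag{9}$$

**Upper bound.** Let $\pi$ be an optimal coupling, with support $\Gamma$. For $a>0$, define
$$X_a=\{\bar x:\ (x,y)\in\Gamma,\ h_x<a,\ \rho(x,y)>11a\},$$
$$Y_a=\{\bar y:\ (x,y)\in\Gamma,\ h_y<a,\ \rho(x,y)>11a\}.$$

These sets are at distance at least $4a$ from each other. Otherwise there are pairs $(x,y),(x',y')\in\Gamma$ with $\rho_1=\rho(x,y)>11a$, $\rho_2=\rho(x',y')>11a$ and $\rho(x,y')\le\sqrt{20}\,a$. By (2), (8) and the triangle inequality,
$$\rho_1\rho_2\le\rho(x,y')\rho(x',y)\le\sqrt{20}\,a\,(\rho_1+\rho_2+\sqrt{20}\,a).$$
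Dividing by $\rho_1\rho_2$ gives $1\le2\sqrt{20}/11+20/121<1$, a contradiction.

Let $\chi(s)=\min\{1,(2-s)_+\}$ and
$$g(b,a)=\chi\big(\operatorname{dist}(b,X_a)/a\big)-\chi\big(\operatorname{dist}(b,Y_a)/a\big).$$
Both distances are upper semicontinuous in $(b,a)$, so $g$ is Borel. The two terms are never both nonzero. Hence $|g|\le1$ and $g(\cdot,a)$ is $1/a$-Lipschitz.

Put $\Delta=1_{H_{b,a}}(x)-1_{H_{b,a}}(y)$. By (6) and (7),
$$W_1-\mathrm{CSW}\le\int\!\!\int_0^\infty\ell(a)\,\frac{\mathrm da}a\,\mathrm d\pi(x,y),\qquad\ell(a)=\int(|\Delta|-g\Delta)\,\frac{\mathrm db}{\omega_na^n}.$$
Fix $(x,y)\in\Gamma$ and consider four ranges of $a$.

1. Let $a<\rho/11$. Then $g=1$ on $B(\bar x,r_x)$ and $g=-1$ on $B(\bar y,r_y)$, so $\ell(a)=0$.
2. Let $\rho/11\le a\le\rho$. Then $\ell\le2q\le4$, which contributes at most $4\log11$.
3. Let $\rho<a<\sqrt d\rho$, and let $g_x,g_y$ be the means of $g$ on the two balls. Then
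$$\ell(a)\le(r_x/a)^n(1-g_x)+(r_y/a)^n(1+g_y)\le2+g_y-g_x.$$
The Lipschitz bound gives $|g_y-g_x|\le(\|\bar x-\bar y\|+|r_x-r_y|)/a\le2\rho/a$. This range contributes at most $\log d+2$.
4. Let $a\ge\sqrt d\rho$. Then $\ell\le2q$, which contributes at most $4$ by (9).

The total is at most $\log d+6+4\log11<\log d+16$.

**Lower bound.** By volume comparison, the Euclidean ball $B(0,16)\subset\mathbb R^n$ contains $2N=16^n$ points at mutual distances at least $1$. Place them at height $n^{-1/2}$ and group them in $N$ pairs. In each pair, independently and uniformly, give mass $1/N$ to $\mu$ at one point and to $\nu$ at the other.

Distinct points satisfy $1\le\rho\le33$. By (8), $W_1(\mu,\nu)\ge\log n$ for every outcome. We split the expectation of (6) into three ranges.

- For $a\le16$, each point has $(r_x/a)^n\le e^{-1/(2a^2)}\le\min\{1,2a^2\}$. This range contributes at most $2(1+\log16)<8$.
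- For $16<a<33\sqrt d$, only centers with $\|b\|\le2a$ matter. By independence, $\mathbb E|\mu(H)-\nu(H)|\le N^{-1/2}$. This range contributes at most $\sqrt2\,2^{-n}\log(33\sqrt d/16)<1$.
- For $a\ge33\sqrt d$, applying (9) to each pair bounds the contribution by $2$.

Some outcome therefore has $\mathrm{CSW}\le11$. For it, $W_1-\mathrm{CSW}\ge\log(d-1)-11\ge\log d-12$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 6

We keep the notation of Appendix C.2 and write $\sigma=\mu-\nu$. We regard $W_1$ and $\mathrm{CSW}$ as seminorms on signed measures with total mass zero and a finite first moment. Constants $C$ depend only on $d$.

**Step 1: reduction to bounded test functions.** Let $\|\sigma\|_*$ be the supremum of $\int u\,\mathrm d\sigma$ over 1-Lipschitz functions with $|u|\le1$. By duality, this is the transport cost for the metric $\min\{d(x,y),2\}$. Split an optimal coupling for this cost according to whether $d(x,y)<2$. This gives $\sigma=\sigma_1+\sigma_2$ with
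$$W_1(\sigma_1)\le\|\sigma\|_*,\qquad\|\sigma_2\|_{\mathrm{TV}}\le\|\sigma\|_*.$$
By Theorem 5 and homogeneity, $W_1(\sigma_2)\le\mathrm{CSW}(\sigma_2)+C\|\sigma_2\|_{\mathrm{TV}}$. Also, $\mathrm{CSW}(\sigma_2)\le\mathrm{CSW}(\sigma)+W_1(\sigma_1)$. Therefore
$$W_1(\sigma)\le\mathrm{CSW}(\sigma)+C\|\sigma\|_*. \tag{10}$$

We will prove that, for every $\eta\in(0,1)$,
$$\|\sigma\|_*\le C_\eta\Lambda^{6d-1}\mathrm{CSW}(\sigma)+C\sqrt\eta\,W_1(\sigma)+C\Lambda^{-1}\|\sigma\|_{\mathrm{TV}}. \tag{11}$$
Inserting (11) in (10), with $\eta$ small in terms of $d$, gives (4).

**Step 2: decomposition of a test function.** Use the coordinates $(\bar x,s)$ with $s=h_x^2$. The maps $D_j(\bar x,s)=(2^{-j}\bar x,4^{-j}s)$ are hyperbolic isometries. Choose a nonnegative $\psi\in C_c^\infty((\frac14,4))$ with $\sum_{j\in\mathbb Z}\psi(4^{-j}s)=1$ for $s>0$. A test function $u$ from Step 1 is then
$$u=\sum_ju_j\circ D_j,\qquad u_j=\psi(s)\,(u\circ D_j^{-1}).$$
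The $u_j$ are uniformly bounded and uniformly Lipschitz on the Euclidean space $\mathbb R^{n+1}$.

Mollifying at scale $1/(8\Lambda)$ gives functions $f_j$, supported in $\frac18\le s\le5$, with
$$|f_j-u_j|\le C/\Lambda,\qquad\|f_j\|_{C^1}\le C,\qquad\|f_j\|_{C^{6d}}\le C\Lambda^{6d-1}.$$
The rescaled supports have bounded overlap, so
$$\sum_j|f_j-u_j|\circ D_j\le C/\Lambda. \tag{12}$$

Fix a real Schwartz function $\theta$ on $\mathbb R$ with $\hat\theta=1$ on $[-1,1]$. Let $k_j$ be the convolution of $f_j$ with $\eta\,\theta(\eta\,\cdot)$ in the variable $s$. For $s>0$,
$$\|\nabla_{\bar x}k_j\|\le C\eta(1+\eta s)^{-2},\qquad|\partial_sk_j|\le C\eta^2(1+\eta s)^{-2}.$$
The hyperbolic norm of its gradient is thus at most
$$\sqrt s\,\|\nabla_{\bar x}k_j\|+2s|\partial_sk_j|\le C\sqrt\eta\,\frac{\sqrt{\eta s}+\eta s}{(1+\eta s)^2}.$$
Summing over the values $4^{-j}s$ gives, for every $J$,
$$\operatorname{Lip}\Big(\sum_{|j|\le J}k_j\circ D_j\Big)\le C\sqrt\eta. \tag{13}$$

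**Step 3: representation by half-balls.** We construct functions $G_j$ such that
$$(f_j-k_j)(\bar x,s)=\int_{\mathbb R^n}\int_{\tau>s+\|\bar x-b\|^2}G_j(b,\tau)\,\mathrm d\tau\,\mathrm db, \tag{14}$$
$$|G_j(b,\tau)|\le C_\eta\Lambda^{6d-1}(1+|\tau|)^{-n-2}. \tag{15}$$

First let $f$ be smooth and supported in $[-1,1]^n\times[0,5]$. Let $(\xi,\zeta)$ be the frequency variables dual to $(\bar x,s)$. Define $F$ by
$$\hat F(\xi,\zeta)=(i\pi/\zeta)^{-n/2}\,e^{i\|\xi\|^2/(4\zeta)}\,\big(1-\hat\theta(\zeta/\eta)\big)\,\hat f(\xi,\zeta),$$
using the principal branch, and put $G=-\partial_\tau F$. The multiplier vanishes for $|\zeta|\le\eta$ and its derivatives grow polynomially, so $F$ is a Schwartz function.

The Fourier transform of $b\mapsto e^{i\zeta\|b\|^2}$ is $(i\pi/\zeta)^{n/2}e^{-i\|\xi\|^2/(4\zeta)}$. Taking the Fourier transform in $s$ and then in $\bar x$, we find
$$\int F(b,s+\|\bar x-b\|^2)\,\mathrm db=f-f*_s\eta\,\theta(\eta\,\cdot).$$
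This is (14) for $f$.

Derivatives of order $l$ of the multiplier giving $G$ are bounded by $C_{\eta,l}(1+\|\xi\|+|\zeta|)^{n/2+1+2l}$. The derivatives of $\hat f$ of order at most $2n+2$ are bounded by $C\|f\|_{C^{6d}}(1+\|\xi\|+|\zeta|)^{-6d}$. Since
$$6d>\tfrac n2+1+2(2n+2)+(n+1),$$
the derivatives of $\hat G$ up to order $2n+2$ have $L^1$ norm at most $C_\eta\|f\|_{C^{6d}}$. Hence
$$|G(b,\tau)|\le C_\eta\|f\|_{C^{6d}}(1+\|b\|+|\tau|)^{-2n-2}.$$

Now split $f_j$ using a smooth partition of unity made of integer translates in $\bar x$. Apply the construction to each translated piece and sum. The sum converges absolutely and gives (14) and (15).

**Step 4: conclusion.** With $\tau=a^2$, we have $\mathrm dm=(2\omega_n)^{-1}\tau^{-n/2-1}\,\mathrm db\,\mathrm d\tau$. So (14) reads $f_j-k_j=\int1_H\,g_j\,\mathrm dm$, where
$$|g_j(b,\tau)|\le C_\eta\Lambda^{6d-1}\,\tau^{n/2+1}(1+\tau)^{-n-2}.$$
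The sum of $\tau^{n/2+1}(1+\tau)^{-n-2}$ over any geometric progression of ratio $4$ is bounded by a constant. By the dilation invariance of $m$, Fubini's theorem and (6),
$$\Big|\int\sum_{|j|\le J}(f_j-k_j)\circ D_j\,\mathrm d\sigma\Big|\le C_\eta\Lambda^{6d-1}\,\mathrm{CSW}(\sigma).$$
Combine this with (12) and (13), and let $J\to\infty$ by dominated convergence. This proves (11), and hence (4).

For statement 1, take $\Lambda=\mathrm{CSW}^{-1/(6d)}$, or let $\Lambda\to\infty$ if $\mathrm{CSW}=0$. For statement 2, use $\|\sigma\|_{\mathrm{TV}}\le2W_1(\sigma)/r$ and take $\Lambda=\max\{1,4C_d/r\}$. ∎

### D.2 Proof of Proposition 7

Consider an infinitesimal segment of length $\mathrm ds$ and direction $u$ at $o$. By the formula for $m$, the hyperplanes meeting it have measure $\kappa_d|\langle e,u\rangle|\,\mathrm ds\,\mathrm d\lambda_o(e)$. By invariance, the same holds at every point. Given $(x,y)$, the law of $H$ is therefore $m/d(x,y)$, restricted to the half-spaces separating $x$ and $y$.

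A fixed $H$ separates $(x,y)\sim\mu\otimes\nu$ with probability $\mu(H)\nu(H^c)+\mu(H^c)\nu(H)$. This is at least
$$|\mu(H)\nu(H^c)-\mu(H^c)\nu(H)|=|\mu(H)-\nu(H)|,$$
so $0\le Z\le d(x,y)$. Fubini's theorem and (6) give $\mathbb E[Z]=\mathrm{CSW}(\mu,\nu)$. ∎
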